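# The Complexity of Lot-Sizing in Co-Production Systems with Fixed Production Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated lot sizing with deliberated and controlled co-production under nonnegative, time-dependent costs. The problem is known to be strongly NP-hard when the numbers of products and co-production units are part of the input. We show that it is already strongly NP-hard for two products and two co-production units with fixed production ratios, even if all demands are bounded by a constant. We then classify every fixed nonnegative rational matrix of production ratios by an explicit criterion. The problem is either polynomially solvable, or NP-hard but solvable in time polynomial in the input length and the largest demand, or NP-hard even with bounded demands. In the third class we prove strong NP-hardness under explicit sufficient conditions. For the other matrices of that class our proof may use large costs written in binary.

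**Keywords:** Co-production; Lot-Sizing; Computational complexity; Strong NP-hardness.

## 1 Introduction

In a co-production system, one production run yields several products in fixed proportions. A mould or a cutting pattern that determines such a run is called a co-production unit (CU). A plant usually owns a limited set of CUs and keeps it for a long time, while demands and costs change from one plan to the next. It is therefore natural to ask how hard planning is for a given set of CUs.

Wagner and Whitin (1958) solve the classical single-item problem by dynamic programming. Ağralı (2012) gives a polynomial algorithm for several products made by one CU. Other extensions are hard. Florian et al. (1980) prove NP-hardness under production capacities, van den Heuvel (2004) under remanufacturing, and Suzanne et al. (2020) for a by-product with limited storage. Kroon (2021) proves strong NP-hardness for co-production with inventory bounds.

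The closest work is Pamuk et al. (2022), who define the lot-sizing problem with Deliberated and Controlled Co-Production (DCCP). Their Proposition 1 states that its decision version is strongly NP-complete. The reduction is from minimum cover, with one product per element and one CU per set, so it does not apply to any fixed system. They also give a recursion for one product and many CUs, and Pamuk (2018) reports polynomially solvable special cases. We know of no earlier hardness result for DCCP with a fixed number of products or CUs.

Our reductions build numbers with many digits from small data. Wojtczak (2018) uses large common denominators to prove that subset sum with rational weights is strongly NP-complete. Myasnikov et al. (2015) encode large numbers by short sequences of multiplications and additions in Baumslag–Solitar groups. We use both ideas. In our setting, however, the plan must carry out the arithmetic itself, with bounded lots and a fixed set of CUs.

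Our contributions are the following:

i) We prove strong NP-completeness for a fixed system with two products and two CUs, with bounded demands. Systems with one product or one CU are polynomially solvable, so this size is the smallest possible unless P = NP.

ii) We determine exactly which fixed ratio matrices give a polynomially solvable problem, assuming P ≠ NP.

iii) Under the same assumption, we determine exactly which fixed matrices admit an algorithm that is polynomial in the input length and the largest demand.

Section 2 defines the problem and states the results. Section 3 treats the two easier classes. Section 4 shows that every other system can simulate an arithmetic register, and Section 5 derives hardness from this simulation. Section 6 concludes.

## 2 Problem Description and Mathematical Model

Let $J$ be the set of products, $I$ the set of CUs, and $1,\dots,T$ the periods. One unit of CU $i$ yields $\alpha_i^j$ units of product $j$. In period $t$, CU $i$ has setup cost $f_t^i$ and unit cost $c_t^i$, and product $j$ has demand $d_t^j$ and holding cost $h_t^j$. With lots $x_t^i$, setups $y_t^i$ and inventories $s_t^j$, where $s_0^j=0$, the model is

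$$\text{minimize}\quad \sum_{t=1}^T\Big(\sum_{i\in I}(f_t^iy_t^i+c_t^ix_t^i)+\sum_{j\in J}h_t^js_t^j\Big)$$

$$\text{subject to}\quad s_{t-1}^j+\sum_{i\in I}\alpha_i^jx_t^i-s_t^j=d_t^j\qquad\forall t,\ j,$$

$$x_t^i>0\Rightarrow y_t^i=1,\qquad x_t^i,\ s_t^j\ge0,\qquad y_t^i\in\{0,1\}\qquad\forall t,\ i,\ j.$$

Formulation IP1 of Pamuk et al. (2022) also bounds each lot by the amount that covers all remaining demand for its products. Larger lots can be reduced to this bound, so the optimal values agree when costs are nonnegative.

We fix a nonnegative rational matrix $A=(\alpha_i^j)$ with no zero row or column. Rows are products, and $v_i$ denotes the column of CU $i$.

**D-DCCP($A$).** Given $T$, nonnegative integer costs and demands, and an integer $K$, is there a feasible plan of cost at most $K$?

The *reduced matrix* keeps one row from each class of proportional rows and one column from each class of proportional columns. Its graph joins product $j$ to CU $i$ when $\alpha_i^j>0$. The submatrices of the connected components are the *blocks*. The *gain* of a cycle $j_1,i_1,\dots,j_n,i_n$, with $j_{n+1}=j_1$, is

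$$\prod_{k=1}^n\alpha_{i_k}^{j_{k+1}}\big/\alpha_{i_k}^{j_k}.$$

A block is *thin* if positive scaling of its rows and columns turns it into a 0–1 matrix that has at most two ones in every row, or at most two ones in every column. We say *bounded demands* when all demands are at most a constant that depends only on $A$.

**Theorem 1.**

(a) If every block is $1\times1$, then D-DCCP($A$) is solvable in polynomial time.

(b) If every block is thin and some block is not $1\times1$, then D-DCCP($A$) is NP-complete, and it is solvable in time polynomial in the input length and the largest demand.

(c) If some block is not thin, then D-DCCP($A$) is NP-complete even with bounded demands, costs being written in binary.

**Theorem 2.** D-DCCP($A$) is strongly NP-complete, even with bounded demands and zero unit costs, if the graph of the reduced matrix has one of the following:

(i) a chordless cycle whose gain is neither an integer nor the reciprocal of an integer;

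(ii) a 4-cycle of gain 1;

(iii) a component that is a tree and whose block is not thin.

By (i), the problem is strongly NP-complete for

$$A=\begin{pmatrix}1&1\\2&3\end{pmatrix}.$$

As another example, the metal sheet system in Figure 2 of Pamuk et al. (2022) falls under Theorem 1(b). Adding one CU that yields two units of product A and three of product C makes it strongly NP-complete.

Part (a) extends the known one-CU and one-product cases in a routine way and is included to complete the classification.

## 3 Systems with Thin Blocks

Eliminating inventories, as in formulation IP2 of Pamuk et al. (2022), gives the feasible region

$$P=\Big\{x\ge0:\ \sum_{k\le t}\sum_i\alpha_i^jx_k^i\ge\sum_{k\le t}d_k^j\quad\forall t,j\Big\}.$$

Up to a constant, the cost is a sum of nondecreasing concave functions of the individual lots. Every point of $P$ dominates a convex combination of vertices, so **some vertex of $P$ is optimal**. The decision problem is in NP, since one can guess the setups and solve a linear program.

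**Proposition 1.** The algorithms claimed in Theorem 1(a) and (b) exist.

*Proof.* The constraints of proportional rows merge into one constraint per period. Its right-hand side $D_t^j$ is the largest of the scaled cumulative demands and is nondecreasing in $t$. Proportional CUs merge into one CU whose cost is the minimum of their scaled cost functions. This cost is again nondecreasing and concave, so the vertex property persists. The problem now separates over blocks.

A $1\times1$ block is a single-item problem with concave costs. At a vertex, production occurs only when the incoming inventory is zero, and the Wagner–Whitin recursion applies.

Scale a thin block to its 0–1 form, and change units by a constant factor so that all $D_t^j$ are integers. We use a standard half-integrality argument (cf. Hochbaum et al., 1993): a nonsingular $\{0,\pm1\}$ matrix with at most two nonzeros per row has a half-integral inverse. To see this, view the columns as nodes and the rows as edges. Each component consists of a spanning tree and one further row. For an integer right-hand side, the tree expresses each unknown as $\pm$ the root plus an integer. The further row then determines the root with coefficient $\pm1$ or $\pm2$. By transposition, the same holds with at most two nonzeros per column.

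If the block has at most two ones per row, write the constraints in the cumulative lots $X_t^i=\sum_{k\le t}x_k^i$. If it has at most two ones per column, use the balance equations in $x$ and $s$. In both cases the argument shows that all vertices are half-integral.

A positive lot at a vertex appears in a tight demand constraint, so it is at most $D=\max D_t^j$. Hence $X_t$ lies in a grid with at most $(2TD+1)^{|I|}$ points. A shortest path through these grids gives an optimal plan. □

The next reduction follows the usual subset sum pattern for lot sizing (Florian et al., 1980; van den Heuvel, 2004).

**SUBSET SUM.** Given positive integers $a_1,\dots,a_n$ and an integer $a_0$ with $0\le a_0\le\sum_{t\ge1}a_t$, does some subset of $a_1,\dots,a_n$ sum to $a_0$? This problem is NP-complete (Karp, 1972).

**Proposition 2.** If some block is not $1\times1$, then D-DCCP($A$) is NP-hard.

*Proof.* The block has two nonproportional CUs $i,i'$ that share a product $j$. Choose a product $j'$ for which $\theta=\alpha_i^{j'}/\alpha_i^j$ and $\theta'=\alpha_{i'}^{j'}/\alpha_{i'}^j$ differ. Multiply all $a_t$ by a common denominator of $\theta$ and $\theta'$.

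Let $T=K=n$. CUs $i$ and $i'$ have setup cost 1, and all others have setup cost $n+1$. Product $j$ has demand $a_t$ and holding cost $n+1$ in period $t$. In period $n$, product $j'$ has holding cost 1 and demand $\theta\sum_{t\ge1}a_t+(\theta'-\theta)a_0$. All other data are zero.

A period without a setup is infeasible or forces a holding cost above $n$. A plan of cost at most $n$ therefore has exactly one setup per period and pays no holding cost. It makes exactly $a_t$ units of $j$ in period $t$ and meets the demand of $j'$ exactly. This happens if and only if the numbers $a_t$ of the periods that use $i'$ sum to $a_0$. □

## 4 Simulating an Arithmetic Register

In this section $B$ is a submatrix of $A$ with a connected graph and rank at least two. Columns $v_i$ are restricted to the rows of $B$, and $V$ is their span. A vector of $V$ will represent the deviation of the inventories from those of a nominal plan.

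### 4.1 Words and Multipliers

A *word* is a finite sequence of CUs and products of $B$. A *run* of a word starts at a vector of $V$ and reads the letters in order:

- At CU $i$, it adds $tv_i$ for an arbitrary real number $t$, called the *step*.
- At product $j$, the current vector must have $j$-th coordinate zero.

A set of letters, used as a word, is listed in any order. The reverse of $w$ is denoted $\overline w$. Its runs are the runs of $w$ read backward.

A *gauge* is a nonzero rational linear functional $\varphi$ on $V$ whose kernel is spanned by columns. We write $S=\{i:\varphi(v_i)=0\}$. For a nonzero rational $u\in V$, we write $Z=\{j:u^j=0\}$. We call $u$ *elementary* if its multiples are the only vectors of $V$ that vanish on $Z$.

The dual basis of a basis of columns consists of gauges. Likewise, if some coordinates form a basis of $V^*$, its dual basis consists of elementary vectors. Thus gauges span $V^*$ and elementary vectors span $V$.

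Fix a gauge $\varphi$ and a rational $\lambda\ne0$. A *$\lambda$-word* is a word that has a run from $\sigma$ to $\sigma'$ exactly when $\varphi(\sigma')=\lambda\varphi(\sigma)$. If such a word exists, $\lambda$ is a *multiplier* of $\varphi$. The word $S$ is a 1-word, concatenation multiplies the values $\lambda$, and reversal inverts them. Hence the multipliers of $\varphi$ form a group. Scaling rows or columns does not affect multipliers.

For a set $R$ of products, let $W$ be the subspace of $V$ that vanishes on $R$. A nonzero vector $g$ is *available over $R$* if, for some set $C$ of CUs, $W\cap\operatorname{span}\{v_i:i\in C\}$ is the line through $g$. Starting in $W$, the word $CR$ then adds an arbitrary multiple of $g$.

**Proposition 3.** Let $g_1,g_2$ be linearly independent rational vectors available over $R$. Let $\ell_1,\ell_2$ be products whose coordinates are linearly independent on $W$. Suppose that the four entries $g_k^{\ell_1},g_k^{\ell_2}$, $k=1,2$, are nonzero and that

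$$\mu=\frac{g_1^{\ell_2}\,g_2^{\ell_1}}{g_1^{\ell_1}\,g_2^{\ell_2}}\ne-1 .$$

Then some gauge has a multiplier $\lambda$ with $|\lambda|\ne1$. If $\mu=1$, we can take $1<\lambda<2$. If $\dim W=2$, we can take $\lambda=\mu$.

*Proof.* Let $C_1,C_2$ be sets of CUs for $g_1,g_2$, and let $\pi=C_2R\,\ell_2\,C_1R\,\ell_1$. From $\sigma\in W$ with $\sigma^{\ell_1}=0$, runs of $\pi$ exist and all end at

$$\sigma+\sigma^{\ell_2}\delta,\qquad\text{where }\ \delta=\frac1{g_2^{\ell_2}}\Big(\frac{g_2^{\ell_1}}{g_1^{\ell_1}}\,g_1-g_2\Big)\ne0 .$$

Here $\delta\in W$, $\delta^{\ell_1}=0$ and $\delta^{\ell_2}=\mu-1$.

Choose a basis of the span of the coordinates in $R\cup\{\ell_1\}$ from among them. Add $\ell_2$, and extend by further coordinates to a basis of $V^*$. The dual vector $u$ of $\ell_2$ is elementary and satisfies $u\in W$, $u^{\ell_1}=0$ and $u^{\ell_2}=1$. Choose a gauge with $\varphi(\delta)\ne0$. By induction, the runs of $\pi^k$ from $tu$ end at a single vector, whose gauge value is $t\varphi_k$, where

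$$\varphi_k=\varphi(u)+(1+\mu+\dots+\mu^{k-1})\varphi(\delta).$$

Suppose $\varphi_k,\varphi_l\ne0$, and consider the word $S\,\overline{\pi^k}\,Z\,\pi^l\,S$. At the letters $Z$ a run is at some $tu$. It therefore starts with gauge value $t\varphi_k$ and ends with $t\varphi_l$. All such pairs of vectors occur, because $S$ moves freely within a level set of $\varphi$. Hence $\varphi_l/\varphi_k$ is a multiplier.

Since $\mu$ is rational and $\mu\notin\{0,-1\}$, the $\varphi_k$ are pairwise distinct. Two nonzero ones therefore differ in absolute value. If $\mu=1$, they form a nonconstant arithmetic progression, and $1<\varphi_{k+1}/\varphi_k<2$ for large $k$. If $\dim W=2$, then $\delta=(\mu-1)u$. This gives $\mu\ne1$, $\varphi_0\ne0$ and $\varphi_1=\mu\varphi_0$. □

Note that both independence assumptions hold automatically when $\mu\ne1$.

### 4.2 Multipliers of Blocks That Are Not Thin

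**Proposition 4.** Every block $B$ that is not thin has a gauge with a multiplier $\lambda$ such that $|\lambda|\ne1$.

*Proof.* We verify the assumptions of Proposition 3 in three cases.

*Case 1: there is a 4-cycle of gain 1.* Take $R=\emptyset$ and the two columns and two products of the cycle. Then $\mu=1$. Both independence assumptions hold because $B$ is reduced.

*Case 2: some cycle has gain different from 1.* A chord splits a cycle into two shorter cycles whose gains multiply to its gain. Hence a shortest such cycle $j_1,i_1,\dots,j_n,i_n$ is chordless. Take $R=\{j_3,\dots,j_n\}$, $(\ell_1,\ell_2)=(j_1,j_2)$, $g_1=v_{i_1}$ and $g_2=\sum_{k=2}^nt_kv_{i_k}$, where

$$t_2=1,\qquad t_k=-t_{k-1}\,\alpha_{i_{k-1}}^{j_k}\big/\alpha_{i_k}^{j_k}\quad(3\le k\le n).$$

Both vectors are available over $R$. We have $g_2^{j_2}=\alpha_{i_2}^{j_2}$ and $g_2^{j_1}=t_n\alpha_{i_n}^{j_1}$, so $|\mu|$ equals the gain. Thus $\mu\ne\pm1$.

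*Case 3: all gains are 1 and there is no 4-cycle.* Scaling along a spanning tree makes $B$ a 0–1 matrix. Since $B$ is not thin, some product and some CU have degree at least three. Let $j_1,i_1,\dots,j_m,i_m$ be a shortest path among all paths from such a product to such a CU. Its inner vertices have degree two, and it has no chord.

Let $N$ be the set of neighbors of $j_1$ other than $i_1$, and $N'$ the set of neighbors of $i_m$ other than $j_m$. Each has at least two elements. Put

$$\nu=\sum_{k=1}^m(-1)^{k-1}v_{i_k},\qquad\varepsilon=(-1)^{m-1}.$$

The vector $\nu$ equals 1 at $j_1$, equals $\varepsilon$ on $N'$, and vanishes elsewhere. It is available over $R_1=\{j_2,\dots,j_m\}$. For $i\in N$, the vector $v_i-\nu$ is available over $R_0=R_1\cup\{j_1\}$.

(3a) Suppose no edge joins $N$ and $N'$. Choose distinct $i',i''\in N$ and distinct $j',j''\in N'$. Take
$$R=R_0,\qquad g_1=v_{i'}-\nu,\qquad g_2=v_{i''}-\nu,\qquad(\ell_1,\ell_2)=(j',j'').$$
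All four entries equal $-\varepsilon$, so $\mu=1$. The vectors $g_1,g_2$ are distinct and share a nonzero entry, so they are independent. Since $B$ is reduced, some CU $i$ is adjacent to exactly one of $j',j''$. It lies neither on the path nor in $N$, so $v_i\in W$. The vectors $v_i$ and $g_1$ show that the two coordinates are independent on $W$.

(3b) Suppose $i'\in N$ is adjacent to $j'\in N'$. Choose $i''\in N\setminus\{i'\}$ and $j''\in N'\setminus\{j'\}$. As there is no 4-cycle, $i'$ is not adjacent to $j''$, and $i''$ is not adjacent to $j'$.

If $\varepsilon=-1$, define $R,g_1,g_2,\ell_1,\ell_2$ as in (3a). The entries of $g_1$ are $(2,1)$, and those of $g_2$ are $(1,1)$ or $(1,2)$. Thus $\mu\in\{1/2,1/4\}$.

If $\varepsilon=1$, take $R=R_1$, $g_1=v_{i'}$, $g_2=\nu$ and $(\ell_1,\ell_2)=(j_1,j')$. All four entries equal 1. The vectors differ at $j''$, so they are independent. The vector $v_{i''}\in W$ has entries $(1,0)$, so the coordinates are independent too. □

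### 4.3 From Register Programs to Lot-Sizing Instances

Fix a rational $\beta>1$ and a positive integer $\Lambda$. A *program* is a list of instructions acting on a real register $z$, which is initially zero.

| Instruction | Effect |
|---|---|
| MUL, DIV | replace $z$ by $\beta z$ or by $z/\beta$, respectively |
| ADD($b$) | replace $z$ by $z+b$ |
| OPT($b$) | add $b$ or leave $z$ unchanged, as the execution chooses |
| CHECK[$b,b'$] | reject unless $b\le z\le b'$ |
| PAY($b,\gamma,\gamma'$) | pay $\gamma(z-b)+\gamma'\lvert z-b\rvert$ |

The constants $b,b'$ are integers in $[-\Lambda,\Lambda]$, and $\gamma,\gamma'$ are rationals written in binary. We consider only programs whose accepted executions keep $|z|\le\Lambda$. Given a program and a rational $K_0$, the question is whether some accepted execution pays at most $K_0$ in total.

**Proposition 5.** If $\beta$ is a multiplier of a gauge of $B$, then this question reduces in polynomial time to D-DCCP($A$), with demands bounded by a constant that depends only on $A,\beta,\Lambda$. If the program has no PAY instruction and $K_0=0$, then unit costs are zero and all numbers are at most linear in the program length.

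*Proof.* We represent $z$ by the gauge value of the deviation from a nominal plan.

*Basic words.* Let $w$ be a $\beta$-word. By connectivity, some product $j^*$ is made by a CU $i_0\in S$ and by a CU $i_1\notin S$. Scale $\varphi$ so that $\varphi(\Delta)=1$, where

$$\Delta=v_{i_1}/\alpha_{i_1}^{j^*}-v_{i_0}/\alpha_{i_0}^{j^*}.$$

The word $Sj^*S$ is a 1-word, since a step along $v_{i_0}$ can make coordinate $j^*$ zero.

Choose an elementary $u$ with $\varphi(u)=1$, and let $Z$ be its zero set. Some CU $i'$ that is not proportional to $u$ makes a product $j'$ with $u^{j'}\ne0$. Otherwise connectivity would make all columns proportional to $u$. Define the *probe*

$$Q=S\,Z\,i'j'i'\,Z\,S.$$

A run of $Q$ with initial gauge value $z$ is at $zu$ after $SZ$. The letter $j'$ forces the first step of $i'$ to be $\zeta=\rho z$, where $\rho=-u^{j'}/\alpha_{i'}^{j'}\ne0$. The second $Z$ forces the second step to be $-\zeta$. Thus $Q$ is a 1-word, and so is $E=w\overline w\,Sj^*S\,Q$.

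By shifting the register with ADD and enlarging $\Lambda$ by a constant factor, we replace each CHECK by the tests $\zeta\ge0$ and $\zeta\le0$. In the same way, we replace each PAY by payments of the forms

$$\gamma\zeta,\qquad-\gamma\zeta,\qquad\gamma\min(\zeta,0),\qquad\gamma\max(\zeta,0),\qquad\text{with }\gamma\ge0.$$

We delete all ADD(0) and OPT(0).

*The instance.* Each instruction becomes a segment of periods, one per letter:

- MUL becomes $wE$, and DIV becomes $\overline wE$.
- ADD($b$) and OPT($b$) become $Sj^*\star j^*SE$, where $\star$ is a *switch period*.
- A test or payment becomes $QE$.

A CU is *closed* in a period, meaning that its setup cost is $K+1$, unless we open it below. Unspecified demands, holding costs and costs of open CUs are zero. The values $M,F,H,K$ are set later.

In a period labeled by a CU, that CU is open and has *nominal lot* $M$. In a period labeled by product $j$, the holding cost of $j$ is $H$. Its demand there is the nominal output of $j$ since the previous period labeled $j$, or since the start.

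In a switch period the nominal lot makes $|b|$ units of $j^*$, using $i_0$ if $b>0$ and $i_1$ if $b<0$. For OPT both CUs are open. For ADD only the CU that is not nominal is open. Open CUs in a switch have setup cost $F$.

For a test or payment, we modify the initial probe of its segment as follows.

| Instruction | Modification | Result |
|---|---|---|
| $\zeta\ge0$ | nominal lot 0 at the first $i'$ | the lot is $\zeta$ |
| $\zeta\le0$ | nominal lot 0 at the second $i'$ | the lot is $-\zeta$ |
| $\gamma\zeta$ | unit cost $\gamma$ at the first $i'$ | cost $\gamma M+\gamma\zeta$ |
| $-\gamma\zeta$ | unit cost $\gamma$ at the second $i'$ | cost $\gamma M-\gamma\zeta$ |
| $\gamma\min(\zeta,0)$ | the first $i'$ gets two periods, with $(f,c)=(0,\gamma)$ and $(\gamma M,0)$ and total nominal lot $M$ | least cost $\gamma M+\gamma\min(\zeta,0)$ |
| $\gamma\max(\zeta,0)$ | nominal lot 0 and unit cost $\gamma$ at the first $i'$; holding cost 0 at $j'$ | least cost $\gamma\max(\zeta,0)$ |

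In the last row, feasibility at $j'$ only requires the first lot to be some $t\ge\max(\zeta,0)$. The second $Z$ then forces the second step to be $-t$, so the gauge value is still preserved.

For any plan, let $\sigma_t=\sum_{k\le t}\sum_i(x_k^i-\bar x_k^i)v_i$, where $\bar x$ is the nominal plan. In a period labeled $j$ we have $s_t^j=\sigma_t^j$. In other periods the inventory of $j$ cannot fall. A plan is therefore feasible exactly when its lots are nonnegative and $\sigma_t^j\ge0$ in every period labeled $j$. Making the $|b|$ units of a switch with the CU that is not nominal adds $b\Delta$ to $\sigma$, and so adds $b$ to $\varphi(\sigma)$.

*The parameters.* An accepted execution can be realized by runs that are at $zu$ between segments:

- For $w$, $\overline w$ and $E$, fix one run from $u$ to the required multiple of $u$ and scale it.
- In a probe, use zero steps in $S$ and the steps of $i'$ described above, with $t=\max(\zeta,0)$ in the last row.
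- Around a switch, make coordinate $j^*$ zero with $v_{i_0}$, and use the final $S$ to return to the line through $u$.

All these steps are bounded by a constant that depends only on $A,\beta,\Lambda$. Let $M$ be an integer exceeding this constant and $|\rho|\Lambda$.

Every product letter that occurs at all occurs in $E$. Each demand is thus a nominal output from at most two consecutive segments. Hence the demands belong to a fixed finite set of rationals.

Let $K_1$ be $K_0$ plus all the constants $\gamma M$ in the table. If $K_1<0$, no accepted execution meets the threshold, and we output a fixed no-instance. Otherwise, let $n$ be the number of switches and set

$$F=K_1+1,\qquad K=nF+K_1.$$

If there are no payments and $K_0=0$, set $H=K+1$. Otherwise, Cramer's rule gives a computable $\tau\in(0,1]$ of polynomial bit length such that every positive inventory at a vertex of $P$ is at least $\tau$. This bound does not depend on the costs. Set $H=(K+1)/\tau$.

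*From an execution to a plan.* Suppose an accepted execution pays at most $K_0$. Add the steps of the above runs to the nominal lots, and follow the execution in each switch. All lots are nonnegative, by the choice of $M$ and because the tests are passed. The plan is feasible and pays no holding cost. Its cost is at most $nF+K_1=K$.

*From a plan to an execution.* Suppose the optimal cost is at most $K$, and take an optimal vertex. It uses no closed CU. Every switch has a setup, since otherwise the preceding inventory of $j^*$ is at least $|b|\ge1$ and costs more than $K$. Every switch has exactly one setup, since $(n+1)F>K$.

No holding cost is paid. If there are no payments and $K_0=0$, the switches already use the whole budget. Otherwise, a positive charged inventory would cost at least $H\tau>K$.

Consequently $\sigma_t^j=0$ at every product letter with holding cost $H$, and every switch makes exactly $|b|$ units of $j^*$. The values of $\varphi(\sigma)$ between segments therefore form an execution. It passes all tests because lots are nonnegative. By the table, its payments plus the constants $\gamma M$ total at most $K-nF=K_1$. So it pays at most $K_0$.

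Finally, multiply the demands by their constant common denominator and divide the unit and holding costs by it. Then clear the denominators of the costs and $K$. The instance is now integral and has the stated properties. □

## 5 Hardness with Bounded Demands

We give one program for non-integer multipliers and another for integer multipliers.

### 5.1 Non-Integer Multipliers

**Proposition 6.** Let $\beta=p/q\ge4$ with $p,q$ coprime and $q\ge2$. SUBSET SUM reduces in polynomial time to acceptance of programs without payments, with $\Lambda=5p$.

*Proof.* Let $L$ be the least positive integer with $q^L\ge a_1+\dots+a_n$. We construct a routine that optionally adds a given $\omega\in[0,1]\cap q^{-L}\mathbb Z$.

Put $\omega_L=\omega$. For $k=L,\dots,1$, choose an integer $b_k\in[2p,3p)$ such that $p$ divides $q^k(\omega_k+b_k)$, and put

$$\omega_{k-1}=(\omega_k+b_k)/\beta.$$

The choice is possible because $q^k\omega_k$ is an integer and $\gcd(p,q)=1$. It makes $q^{k-1}\omega_{k-1}$ an integer. In particular, $\omega_0$ is an integer. Since $\beta\ge4$, induction also gives $0\le\omega_k\le p$. The routine is:

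1. DIV, repeated $L$ times.
2. OPT($\omega_0$).
3. For $k=1,\dots,L$: MUL; OPT($-b_k$); CHECK[$0,p+1$].

Suppose it starts with $z=r\in[0,1]$, and let $\chi\in\{0,1\}$ be the choice in step 2. We claim that there is exactly one accepted continuation, and that after round $k$ it has

$$z=\beta^{k-L}r+\chi\omega_k.$$

By induction, the MUL of round $k$ gives $z=\beta^{k-L}r+\chi(\omega_k+b_k)$. If $\chi=0$, subtracting $b_k$ makes $z$ negative. If $\chi=1$, not subtracting leaves $z\ge2p>p+1$. In each case the other choice passes the check and gives the claimed value. So the routine ends at $r+\chi\omega$, and its accepted executions stay in $[0,5p]$.

Apply the routine to $\omega=a_t/q^L$ for $t=1,\dots,n$. The register stays in $[0,1]$ between applications. Apply it once more to $\omega=1-a_0/q^L$, with ADD in step 2, and finish with CHECK[$1,1$]. This program has length $O(nL)$. It has an accepted execution exactly when a subset sums to $a_0$. □

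### 5.2 Integer Multipliers

For integer $\beta$ the divisibility argument is unavailable. Instead we write binary digits in base $\beta$ and compare groups of digits through a quadratic payment. We reduce from the following NP-complete problem (Karp, 1972).

**EXACT COVER.** Given subsets $C_1,\dots,C_n$ of $\{0,\dots,m-1\}$, do some of them partition this set?

**Proposition 7.** Let $\beta\ge4$ be an integer. EXACT COVER reduces in polynomial time to the question of Section 4.3, with $\Lambda=2\beta+4$.

*Proof.* We keep the register in the form $z=2\chi+r$, with a control bit $\chi$ and $r\in[0,1]$. When $\chi=0$, OPT(2) chooses a new control bit. The pair OPT($-2$); CHECK[$0,1$] resets it to zero. The following routine writes a digit $y\in\{0,1\}$ and preserves $\chi$:

1. OPT($-4$); CHECK[$-2,1$]. The only accepted outcome is $z=r-2\chi$.
2. OPT($2\beta+2$); CHECK[$0,2\beta+1$]. The only accepted outcome is $z=2\beta\chi+r$.
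3. Add $2y$, using OPT(2) for a free digit and ADD($2y$) for a prescribed one.
4. DIV. Now $z=2\chi+(2y+r)/\beta$.

After digits $y_0,\dots,y_{l-1}$, we have $r=2\beta^{-l}Y$, where $Y=\sum_{k<l}y_k\beta^k$.

After step 3, the four values of $(\chi,y)$ place $z$ in four disjoint unit intervals with integer endpoints. A function that is affine on each interval extends to a continuous piecewise linear function with integer breakpoints. Up to a constant, which we absorb in $K_0$, such a function is a sum of PAY instructions. At this point we can therefore pay any amount that is affine in $Y$ for each fixed $(\chi,y)$. Between routines we can likewise pay any amount that is affine in $Y$ for each fixed $\chi$.

Write $n+1$ groups of $m+1$ digits, least significant first, with the last digit of each group prescribed to be zero. Let $\omega_0,\dots,\omega_n$ be the values of the groups in base $\beta$. Prescribe $\omega_0=\sum_{e<m}\beta^e$ and $\omega_n=0$, and leave the other digits free. For $k\ge1$, choose a control bit $\chi_k$ before group $k$ and reset it after that group. Define

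$$a_k=\sum_{e\in C_k}\beta^e,\qquad\Theta=\beta^{m+1},\qquad G_k=\sum_{l<k}\Theta^l,$$

$$\eta_k=G_k(\omega_{k-1}-\omega_k),\qquad\xi_k=G_ka_k\chi_k,\qquad U_k=\eta_1+\dots+\eta_k,\qquad U_0=0.$$

We make the program pay

$$\Phi=U_n^2-2\sum_{k=1}^n\xi_kU_k+\sum_{k=1}^n\xi_k^2 .$$

To see that this is possible, let $Y_k=\sum_{l\le k}\Theta^l\omega_l$ be the value of $Y$ after group $k$. Summation by parts gives

$$U_k=Y_{k-1}-G_k\omega_k=Y_{k-1}-G_k\Theta^{-k}(Y_k-Y_{k-1}).$$

Thus $\xi_kU_k$ is a linear combination of $\chi_kY_{k-1}$ and $\chi_kY_k$. These can be paid just before and just after group $k$, while $\chi_k$ is held. The term $\xi_k^2=G_k^2a_k^2\chi_k$ can be paid at the same time. Since $\omega_n=0$, we have $U_n=Y_n$. Its square is obtained by paying $y_l\beta^l(2Y+\beta^l)$ while digit $l$ is written, with $Y$ the value of the earlier digits. All coefficients have polynomial bit length.

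Using $U_n^2=\sum_k(2\eta_kU_{k-1}+\eta_k^2)$, we obtain

$$\Phi=\sum_{k=1}^n(\eta_k-\xi_k)(\eta_k-\xi_k+2U_{k-1}).$$

The difference $\eta_k-\xi_k$ is an integer multiple of $G_k$. Moreover, $G_l\le\Theta^{l-k}G_k$ for $l<k$, so

$$2|U_{k-1}|\le2\beta^m\sum_{l<k}G_l\le\frac{2\beta^m}{\Theta-1}\,G_k<G_k.$$

Each term of $\Phi$ is therefore positive unless $\eta_k=\xi_k$, in which case it is zero. Hence $\Phi\le0$ if and only if

$$\omega_{k-1}=\omega_k+a_k\chi_k\qquad(k=1,\dots,n).$$

These additions have no carries in base $\beta$. They can be satisfied with digits in $\{0,1\}$ exactly when the sets with $\chi_k=1$ partition $\{0,\dots,m-1\}$. □

### 5.3 Proofs of the Main Results

*Proof of Theorem 1.* Membership in NP was shown in Section 3, and Propositions 1 and 2 give (a) and (b). For (c), a block that is not thin has rank at least two. By Proposition 4 it has a multiplier $\lambda$ with $|\lambda|\ne1$. An even power of $\lambda$ or of $1/\lambda$ is a multiplier $\beta\ge4$. Combine Proposition 5 with Proposition 7 if $\beta$ is an integer, and with Proposition 6 otherwise. □

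*Proof of Theorem 2.* Under (i), let $B$ be the submatrix formed by the rows and columns of the cycle, and use the construction in Case 2 of Proposition 4. Here $\dim W=2$. By Proposition 3, there is a multiplier whose absolute value is the gain.

Under (ii), Case 1 applies to the block containing the cycle. Under (iii), Case (3a) applies, since an edge between $N$ and $N'$ would close a cycle. Both cases have $\mu=1$ and give a multiplier in $(1,2)$.

In all three situations we have a multiplier $\lambda$ such that neither $\lambda$ nor $1/\lambda$ is an integer. An even power of one of them is then a non-integer multiplier $\beta\ge4$. Propositions 5 and 6 give a reduction from SUBSET SUM with bounded demands, zero unit costs, and all numbers polynomially bounded. □

## 6 Conclusion

Strong NP-hardness of lot sizing with co-production does not require a large system. Two products and two CUs suffice when costs vary over time. For every fixed ratio matrix, and assuming P ≠ NP, the problem is polynomially solvable exactly when all blocks are $1\times1$. It is solvable in time polynomial in the input length and the largest demand exactly when all blocks are thin.

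The conditions of Theorem 2 are sufficient for strong NP-completeness, and we do not claim that they are necessary. For example, with columns $(1,1)$ and $(1,2)$ we prove NP-completeness with bounded demands, but our reduction uses exponentially large costs. We leave open whether that system is strongly NP-hard. Classifications for stationary costs and for approximate solutions are further directions for research.

## References

Ağralı, S. (2012). A dynamic uncapacitated lot-sizing problem with co-production. *Optimization Letters* 6(6), 1051–1061.

Florian, M., J. K. Lenstra, and A. H. G. Rinnooy Kan (1980). Deterministic production planning: Algorithms and complexity. *Management Science* 26(7), 669–679.

Hochbaum, D. S., N. Megiddo, J. Naor, and A. Tamir (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62, 69–83.

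Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum.

Kroon, S. (2021). *Optimising the dynamic uncapacitated lot-sizing problem with inventory bounds and co-production units*. Master's thesis, Erasmus University Rotterdam.

Myasnikov, A., A. Nikolaev, and A. Ushakov (2015). Knapsack problems in groups. *Mathematics of Computation* 84, 987–1016.

Pamuk, B. (2018). Master's thesis, Graduate Program in Industrial Engineering, Boğaziçi University.

Pamuk, B., S. Ağralı, Z. C. Taşkın, and B. Kabakulak (2022). A lot-sizing problem in deliberated and controlled co-production systems. *IISE Transactions* 54(10), 950–962.

Suzanne, E., N. Absi, V. Borodin, and W. van den Heuvel (2020). A single-item lot-sizing problem with a by-product and inventory capacities. *European Journal of Operational Research*, doi:10.1016/j.ejor.2020.05.017.

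van den Heuvel, W. (2004). On the complexity of the economic lot-sizing problem with remanufacturing options. Econometric Institute Report EI 2004-46, Erasmus University Rotterdam.

Wagner, H. M. and T. M. Whitin (1958). Dynamic version of the economic lot size model. *Management Science* 5(1), 89–96.

Wojtczak, D. (2018). On strong NP-completeness of rational problems. arXiv:1802.09465.
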